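\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,parskip}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\title{A note on beating the stabilizer fidelity\\ with states of low stabilizer rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we ask what stabilizer rank is needed to approximate $\ket{\varphi}^{\otimes n}$ better than a single stabilizer state does. Let $F$ be the stabilizer fidelity of the fixed state $\ket\varphi$. If $F\ge0.99$, or if $\ket\varphi$ is a one-qubit phase state with $F\ge0.9$, we show that fidelity $\alpha^n$ requires rank $2^{\Omega(n)}$ for every $\alpha>F$. This threshold is sharp, and the best previous bound near it was $\Omega(n^2/\log n)$. For the $T$ state, where $F=0.8535\ldots$, we prove an exponential bound for $\alpha\ge0.8592$; one was known only for $\alpha>0.9976$. For one-qubit states sufficiently close to a stabilizer state, we show that rank $k$ gives fidelity at most $3k^{O(\log\log n)}F^n$. These lower bounds use a recent theorem of Labib and Russo as a black box. Finally, we construct states of rank at most $k$ whose (unsquared) stabilizer extent is at least $k^{0.707}$.
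\end{abstract}

\section{Introduction}
The stabilizer rank $\chi(\psi)$ is the least number of terms in a decomposition $\ket\psi=\sum_ic_i\ket{\phi_i}$ into stabilizer states. The stabilizer extent $\xi(\psi)$ is the least value of $\sum_i|c_i|$, and the stabilizer fidelity $F(\psi)$ is the largest squared overlap of $\ket\psi$ with a stabilizer state~\cite{BBC}. Dutt~\cite{Dut} proved that rank $k$ implies extent $2^{O(k)}$, and asked whether $\poly(k)$ is possible. The best bound at present is $2^{O(\sqrt{k\log k})}$, due to Sinha and Lovitz~\cite{SL}.

Any two states satisfy $|\langle\Phi|\psi\rangle|^2\le\xi(\psi)^2F(\Phi)$. Suppose $F(\varphi^{\otimes n})=F(\varphi)^n$, as holds for all one-qubit states~\cite{BBC}. A polynomial extent bound would then give
\begin{equation}\label{eq:prediction}
|\langle\varphi^{\otimes n}|\psi\rangle|^2\le\poly(\chi(\psi))\,F(\varphi)^n .
\end{equation}
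The rank needed for fidelity $\alpha^n$ would thus jump from $1$ to $2^{\Omega(n)}$ as $\alpha$ passes $F(\varphi)$.

Much less has been proved. For $\ket T=(\ket0+e^{i\pi/4}\ket1)/\sqrt2$ and $\alpha>F(T)=\cos^2(\pi/8)$, Kalra and Sinha~\cite{KS} obtained $\Omega(n/\log n)$, Dutt~\cite[Corollary 3.1]{Dut} obtained $\Omega(n)$, and the bound of~\cite{SL} gives $\Omega(n^2/\log n)$. Recently, Liu and Zhou~\cite{LZ} proved that the exact rank of $\ket T^{\otimes n}$ is exponential. Labib and Russo~\cite{LR} extended this to approximations, and report two concurrent bounds of the same form. These bounds become trivial for $\alpha\le0.9976$, far above $\cos^2(\pi/8)=0.8535\ldots$. Does the jump really occur at the stabilizer fidelity? We show that it does for a large family of states.

\begin{theorem}\label{thm:sharp}
Let $\ket\varphi$ be a state on any fixed number of qubits, and let $F=F(\varphi)$. Suppose that
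\[
\text{(a) } \ket\varphi=(\ket0+e^{i\theta}\ket1)/\sqrt2 \text{ and } F\ge0.9,\qquad\text{or}\qquad\text{(b) } F\ge0.99 .
\]
For every $\alpha>F$ there is $a>0$ such that, for all $n$, every state $\ket\psi$ with $|\langle\varphi^{\otimes n}|\psi\rangle|^2\ge\alpha^n$ has $\chi(\psi)\ge2^{an}$.
\end{theorem}

Rank one suffices at $\alpha=F$ and rank $2^{O(n)}$ always suffices, so the threshold and the order of the exponent are optimal. Case (a) includes the magic states of $\sqrt T$ and of all higher roots of the $T$ gate. The $T$ state itself is not covered. For it, we come within $0.006$ of the threshold.

\begin{theorem}\label{thm:T}
There is $a>0$ such that, for all $n$, every state $\ket\psi$ with $|\langle T^{\otimes n}|\psi\rangle|^2\ge0.8592^n$ has $\chi(\psi)\ge2^{an}$.
\end{theorem}

Close to a stabilizer state, we can remove the slack between $\alpha$ and $F$ altogether. This gives Eq.~\eqref{eq:prediction} at every rank, up to a factor $\log\log n$ in the degree.

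\begin{theorem}\label{thm:allranks}
There are absolute constants $\delta_0,C>0$ such that the following holds for every one-qubit state $\ket\varphi$ with $F(\varphi)\ge1-\delta_0$. For $n\ge4$, every $n$-qubit state $\ket\psi$ with $\chi(\psi)\le k$ satisfies
\[
|\langle\varphi^{\otimes n}|\psi\rangle|^2\le3\,k^{C\log\log n}\,F(\varphi)^n .
\]
\end{theorem}

Our last result limits any improvement of the extent bound itself. A decomposition into $k$ orthogonal stabilizer states gives $\xi\le\sqrt k$, but cancellation can force a larger power of $k$.

\begin{theorem}\label{thm:example}
For every $k=2^m$ there is a $4m$-qubit state with $\chi\le k$ and $\xi=(8/3)^{m/2}\ge k^{0.707}$.
\end{theorem}

Theorems~\ref{thm:sharp}--\ref{thm:allranks} use the main theorem of the preprint~\cite{LR}, which in turn rests on~\cite{OAI}. Theorem~\ref{thm:example} is elementary. For Theorems~\ref{thm:sharp} and~\ref{thm:T}, we postselect the sites one at a time with a stabilizer test that the target passes unusually often. If $\ket\psi$ has too much overlap with the target, then at some stage the remaining sites have distillable marginals, which forces exponential rank. The dephasing operation and the use of codes with a transversal $T$ gate are borrowed from magic state distillation~\cite{BK,BH,Rei}.

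\section{Proof of main results}
\subsection{Preliminaries}

\paragraph{Notation.}
States are unit vectors or density matrices, $\log$ is binary, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\psi(x)=\langle x|\psi\rangle$, and $|x|$ for the Hamming weight. The states $\ket{T_e}=Z^e\ket T^{\otimes m}$, for $e\in\{0,1\}^m$, form an orthonormal basis. To \emph{dephase} a qubit is to apply the Clifford gate $(X+Y)/\sqrt2=\proj{T_0}-\proj{T_1}$ with probability $1/2$. This sends a one-qubit state $\sigma$ to
\[
\tau_p=(1-p)\proj{T_0}+p\proj{T_1},\qquad 1-2p=\tr[\sigma(X+Y)]/\sqrt2 .
\]

\paragraph{Stabilizer operations and mixtures.}
A \emph{stabilizer map} is a scalar multiple of a composition of Clifford gates, appending a qubit in $\ket0$, and applying $\bra0$ to a qubit. A \emph{stabilizer operation} is a completely positive map with stabilizer maps as Kraus operators. It is a \emph{stabilizer channel} if it preserves trace. Adaptive protocols using Clifford gates, Pauli measurements, randomness and discarding are stabilizer channels. A \emph{$k$-mixture} is an operator $\sum_iv_iv_i^\dagger$ with $\chi(v_i)\le k$ for all $i$.

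\begin{fact}
Stabilizer operations send $k$-mixtures to $k$-mixtures. The tensor product of a $k$-mixture and a $k'$-mixture is a $kk'$-mixture.
\end{fact}
\begin{proof}
Stabilizer maps send stabilizer states to scalar multiples of stabilizer states, and tensor products of stabilizer states are stabilizer states. Apply this to each term.
\end{proof}

We will use two prior results. Let $\ket{\mathrm{CCZ}}=8^{-1/2}\sum_x(-1)^{x_1x_2x_3}\ket x$, and fix $c=0.0034$.

\begin{theorem}[{\cite[Theorem 1]{LR}}]
Let $\ket\Theta$ be an $m$-qubit tensor power of $\ket T$ or of $\ket{\mathrm{CCZ}}$. Every vector $v$ satisfies $|\langle\Theta|v\rangle|^2\le\chi(v)\,2^{-cm}\|v\|^2$.
\end{theorem}

The exponents in~\cite{LR} are $0.003403$ per $T$ state and $0.013612$ per CCZ state, and both exceed $c$ per qubit. Summing over a $k$-mixture $\rho$ gives
\begin{equation}\label{eq:LR}
\bra\Theta\rho\ket\Theta\le k\,2^{-cm}\tr\rho .
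\end{equation}
Conjugating by $Z^e$ shows that this also holds for $\ket\Theta=\ket{T_e}$.

\begin{theorem}[\cite{Rei}, building on \cite{BK}]\label{thm:distill}
For every $p<\sin^2(\pi/8)$ and $\eta>0$, there are $r\in\mathbb N$ and a stabilizer channel $\Lambda$ from $r$ qubits to one with $\bra T\Lambda(\tau_p^{\otimes r})\ket T\ge1-\eta$.
\end{theorem}

Distillation is usually stated with postselection. To obtain a channel, run sufficiently many independent attempts and output the first success, or $\ket0$ if all fail.

\subsection{Marginals of low-rank states}
A one-qubit mixture of stabilizer states has $\langle X+Y\rangle\le1$. We first show that violating this inequality by a constant on every qubit requires exponential rank, however the qubits are correlated.

\begin{lemma}\label{lem:marginal}
For every $\epsilon\in(0,0.4]$ there is $a(\epsilon)>0$ with the following property. Let $\rho,\rho'$ be $m$-qubit states such that $\rho$ is a $k$-mixture and $\rho\succeq q\rho'$ for some $q>0$. If $\tr[\rho'(X_i+Y_i)]\ge1+\epsilon$ for all $i\in[m]$, then $k\ge q\,2^{a(\epsilon)m}$.
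\end{lemma}
\begin{proof}
Let $p=(1-(1+\epsilon)/\sqrt2)/2<\sin^2(\pi/8)$. Dephase every qubit, and then apply $Z$ to each with a suitable probability, so that every marginal of $\rho'$ becomes $\tau_p$. Applying the same channel to $\rho$ preserves the hypotheses.

Choose $\eta\in(0,1/2)$ with binary entropy $h(\eta)\le c/2$, and take $r,\Lambda$ from Theorem~\ref{thm:distill}. Take $r$ copies of the state and, for each $i$, apply $\Lambda$ to the $r$ qubits in position $i$. The outputs $\hat\rho,\hat\rho'$ on $\rho^{\otimes r},\rho'^{\otimes r}$ satisfy $\hat\rho\succeq q^r\hat\rho'$, and $\hat\rho$ is a $k^r$-mixture.

In $\rho'^{\otimes r}$, the qubits in position $i$ have joint marginal $\tau_p^{\otimes r}$. Measuring $\hat\rho'$ in the basis $\ket{T_e}$ therefore gives $\Pr[e_i=1]\le\eta$ for every $i$. By subadditivity, the outcome has entropy at most $cm/2$, so some $e$ has probability at least $2^{-cm/2}$. For this $e$, Eq.~\eqref{eq:LR} gives
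\[
q^r2^{-cm/2}\le\bra{T_e}\hat\rho\ket{T_e}\le k^r2^{-cm}.
\]
Thus $a(\epsilon)=c/(2r)$ works.
\end{proof}

\subsection{The sharp threshold}
We deduce Theorem~\ref{thm:sharp} from a more general statement about repeated stabilizer tests. Call a $b$-qubit state $\sigma$ \emph{tame} if no stabilizer channel maps it to a qubit with $\langle X+Y\rangle>1$.

\begin{lemma}\label{lem:chain}
Let $O$ be a nonnegative combination of projectors onto $b$-qubit stabilizer states, and suppose $\tr(\sigma O)\le\mu$ for all tame $\sigma$. For every $\lambda>\mu$ there is $a>0$ such that, for all $n$, every state $\ket\psi$ with $\bra\psi O^{\otimes n}\ket\psi\ge\lambda^n$ has $\chi(\psi)\ge2^{an}$.
\end{lemma}
\begin{proof}
Fix $\lambda'\in(\mu,\lambda)$, let $L=\max(\|O\|,\lambda')$, and choose $\delta\in(0,1)$ with $\lambda'(L/\lambda')^\delta<\lambda$. The states with $\tr(\sigma O)\ge\lambda'$ form a compact set, and none is tame. Hence there is one $\epsilon\in(0,0.4]$ such that each of them is mapped by some stabilizer channel to a qubit with $\langle X+Y\rangle>1+\epsilon$.

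Let $k=\chi(\psi)$, and let $\rho$ be the average of $\proj\psi$ over permutations of the $n$ blocks. Define
\[
\rho_j=\tr_{1,\ldots,j}\big[(O^{\otimes j}\otimes I)\rho\big],\qquad A_j=\tr\rho_j .
\]
Each $\rho_j$ is a permutation-invariant $k$-mixture on $n-j$ blocks. We have $A_0=1$, $A_n\ge\lambda^n$ and $A_{j+1}\le LA_j$, so every $A_j$ is positive. If $\sigma_j$ is the one-block marginal of $\rho_j/A_j$, then $A_{j+1}/A_j=\tr(\sigma_jO)$.

If this ratio were below $\lambda'$ for all $j\le(1-\delta)n$, we would have $A_n\le\lambda'^n(L/\lambda')^{\delta n}<\lambda^n$. So $\tr(\sigma_jO)\ge\lambda'$ for some such $j$. Apply the channel associated with $\sigma_j$ to each of the $n-j\ge\delta n$ blocks of $\rho_j/A_j$. Lemma~\ref{lem:marginal}, with $q=1$, now gives $k\ge2^{a(\epsilon)\delta n}$.
\end{proof}

We next construct a test that dominates the target and on which no tame state does better than $\ket{0^b}$. For a vector $u$, write $u^\circ$ for its restriction to the coordinates $x\ne0^b$.

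\begin{claim}\label{claim:test}
Let $u$ be a random scalar multiple of a stabilizer state, always satisfying $u(0^b)=1$. Put
\[
w=\E u,\qquad O=\E uu^\dagger,\qquad N=\E u^\circ u^{\circ\dagger},\qquad \zeta=\max_{x\ne0^b}\big(|\re w(x)|+|\im w(x)|\big).
\]
Then $O\succeq ww^\dagger$. If $\|N\|+2\zeta\le1$, then also $\tr(\sigma O)\le1$ for all tame $\sigma$.
\end{claim}
\begin{proof}
The operator $O-ww^\dagger$ is a covariance matrix, which proves the first assertion.

Let $\sigma$ be tame and $x\ne0^b$. Apply a CNOT circuit taking $\ket x$ to $\ket{10\cdots0}$, and measure the last $b-1$ qubits. Keep the first qubit if all outcomes are zero, and otherwise output $\ket0$. The output has
\[
\langle Z\rangle=1-2\sigma_{xx},\qquad|\langle X\rangle|=2|\re\sigma_{0x}|,\qquad|\langle Y\rangle|=2|\im\sigma_{0x}| .
\]
A Clifford gate takes any two anticommuting signed Paulis to $X$ and $Y$. Tameness therefore gives $|\re\sigma_{0x}|,|\im\sigma_{0x}|\le\sigma_{xx}$. Since $O_{00}=1$ and $O_{x0}=w(x)$,
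\[
\tr(\sigma O)\le\sigma_{00}+2\sum_{x\ne0^b}\re\big(w(x)\sigma_{0x}\big)+\|N\|(1-\sigma_{00})
\le\sigma_{00}+(2\zeta+\|N\|)(1-\sigma_{00})\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
After a Clifford gate on each block, we may write $\ket\varphi=\sqrt F\,w$ up to phase, with $w(0^b)=1$ and $\|w^\circ\|^2=1/F-1$. It suffices to find $u$ with mean $w$ that satisfies all hypotheses of Claim~\ref{claim:test}. Indeed, we then have
\[
\bra\psi O^{\otimes n}\ket\psi\ge|\langle w^{\otimes n}|\psi\rangle|^2\ge(\alpha/F)^n,
\]
and Lemma~\ref{lem:chain} applies with $\mu=1$.

In case (a), we can arrange $w=\ket0+z\ket1$ with $0\le z\le1/3$. Let $u=\ket0+\ket1$ with probability $z$, and $u=\ket0$ otherwise. Then $\|N\|+2\zeta=3z\le1$.

In case (b), consider the random stabilizer vector
\[
f(x)=i^{\sum_js_jx_j}(-1)^{\sum_{j<l}t_{jl}x_jx_l},
\]
with independent uniform $s_j\in\mathbb Z_4$ and $t_{jl}\in\mathbb Z_2$. We first check that the entries of $f^\circ$ have the same mixed moments of order at most four as independent uniform fourth roots of unity. A monomial $\prod_{x\ne0}f(x)^{e_x}$ with $\sum_x|e_x|\le4$ has mean zero unless
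\[
\sum_xe_xx_j\equiv0\pmod4\qquad\text{and}\qquad\sum_xe_xx_jx_l\equiv0\pmod2\qquad\text{for all }j,l .
\]
Suppose these congruences hold. Take the points with $e_x$ odd, and add the origin if their number is odd. Every polynomial of degree at most two over $\mathbb F_2$ sums to zero on this set, which has at most four points. But any one of at most four points can be isolated by a product of two affine functions, so the set is empty. At most two points then have $e_x\equiv2\pmod4$. They are distinct, nonzero, and sum to zero in $\mathbb F_2^b$, so there are none. Hence every $e_x$ is divisible by four, as required.

Consequently $\E f^\circ f^{\circ\dagger}=I$. Also, for a unit vector $v$, the variable $V=\re\langle v|f^\circ\rangle$ has $\E V=0$, $\E V^2=1/2$ and $\E V^4\le3/4$. H\"older's inequality gives $\E|V|\ge(\E V^2)^{3/2}/(\E V^4)^{1/2}\ge1/\sqrt6$. The compact convex set
\[
\big\{\E[g(f)f^\circ]:0\le g\le1/2\big\}
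\]
has support function $\frac12\E\max(V,0)=\frac14\E|V|\ge1/\sqrt{96}$ in every direction $v$. It therefore contains $w^\circ$, whose norm is at most $1/\sqrt{99}$.

Choose $g$ accordingly. Sample $f$, and set $u=f$ with probability $g(f)$ and $u=\ket{0^b}$ otherwise. Then $\E u=w$, $N\preceq I/2$, and $2\zeta\le2\sqrt{2/99}<1/2$.
\end{proof}

\subsection{The $T$ state}
Here we test several copies of $\ket\psi$ jointly. After dephasing, the copies are independent conditioned on their past errors, so one-qubit marginals still control the test.

\begin{lemma}\label{lem:code}
Let $\cC\subseteq\mathbb F_2^\ell$ be a linear code whose weights are all divisible by $8$. Suppose $\alpha\in(0,1)$ satisfies
\[
\alpha^\ell>\frac1{|\cC|}\sum_{x\in\cC}2^{-|x|/2}.
\]
There is $a>0$ such that, for all $n$, every state with $|\langle T^{\otimes n}|\psi\rangle|^2\ge\alpha^n$ has $\chi(\psi)\ge2^{an}$.
\end{lemma}
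\begin{proof}
Choose $\epsilon\in(0,0.4]$ so small that
\[
\lambda:=2\ell\epsilon+\frac1{|\cC|}\sum_{x\in\cC}\Big(\frac{1+\epsilon}{\sqrt2}\Big)^{|x|}
\qquad\text{satisfies}\qquad\lambda^{1-\epsilon}<\alpha^\ell .
\]
Let $k=\chi(\psi)$, and suppose for a contradiction that $k^\ell<\epsilon\,2^{a(\epsilon)\epsilon n}$.

Dephasing and randomly permuting the qubits gives a $k$-mixture $\rho=\sum_ep(e)\proj{T_e}$, where $p$ is permutation invariant and $p(0^n)\ge\alpha^n$. Associate with $\rho^{\otimes\ell}$ a random $\ell\times n$ matrix whose rows are independent samples from $p$. Let $G_j$ be the event that its first $j$ columns lie in $\cC^\perp$. The zero matrix shows that $\Pr[G_j]\ge\alpha^{\ell n}$.

\begin{claim}
For $0\le j\le(1-\epsilon)n$, we have $\Pr[G_{j+1}\mid G_j]\le\lambda$.
\end{claim}
\begin{proof}
For a prefix $y\in\{0,1\}^j$ of positive probability under $p$, define
\[
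\beta(y)=\E\big[(-1)^{e_{j+1}}\mid e_{\le j}=y\big],\qquad\rho^y=\E\big[\proj{T_{e_{>j}}}\mid e_{\le j}=y\big].
\]
By permutation invariance, every qubit of $\rho^y$ has $\langle X+Y\rangle=\sqrt2\,\beta(y)$.

Let $\ket\cC$ be the uniform superposition over $\cC$, which is a stabilizer state. Divisibility by $8$ gives
\[
\langle\cC|T_e\rangle=\sqrt{|\cC|/2^\ell}\;\mathbf 1[e\in\cC^\perp].
\]
Postselecting the first $j$ columns of $\rho^{\otimes\ell}$ on $\ket\cC$ thus conditions on $G_j$. Let $y_1,\ldots,y_\ell$ be the prefixes of the rows. Since the rows are independent and $G_j$ depends only on these prefixes, the rest of row $s$ is left in the state $\E[\rho^{y_s}\mid G_j]$. This state is a $k^\ell$-mixture on at least $\epsilon n$ qubits.

If $\sqrt2\,\beta(y_s)>1+\epsilon$ had probability at least $\epsilon$ given $G_j$, Lemma~\ref{lem:marginal} with $q=\epsilon$ would contradict our assumption on $k$. Applying $Z$ to every qubit gives the same conclusion for $-\beta(y_s)$. So, with conditional probability at least $1-2\ell\epsilon$, all rows have $|\beta(y_s)|\le(1+\epsilon)/\sqrt2$.

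Given the prefixes, the bits of column $j+1$ are independent. That column lies in $\cC^\perp$ with probability $|\cC|^{-1}\sum_{x\in\cC}\prod_{s:x_s=1}\beta(y_s)$. Averaging over the prefixes proves the claim.
\end{proof}

Taking $J=\lfloor(1-\epsilon)n\rfloor+1$, we obtain $\alpha^{\ell n}\le\Pr[G_J]\le\lambda^{(1-\epsilon)n}<\alpha^{\ell n}$, a contradiction. Hence $k^\ell\ge\epsilon\,2^{a(\epsilon)\epsilon n}$. Applying this bound to $\ket\psi^{\otimes t}$ and letting $t\to\infty$ removes the prefactor $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
We use the doubling of the extended Golay code $\mathcal G\subseteq\mathbb F_2^{24}$; see~\cite{BM} for this construction. Let
\[
\cC=\big\{(g,g),\ (g,g+1^{24}):g\in\mathcal G\big\}.
\]
The code $\mathcal G$ has $1,759,2576,759,1$ words of weights $0,8,12,16,24$. Words of the first kind in $\cC$ have weight $2|g|$, and the $2^{12}$ words of the second kind have weight $24$. All weights are divisible by $8$, and
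\[
\frac1{|\cC|}\sum_{x\in\cC}2^{-|x|/2}
=\frac1{2^{13}}\Big(2+\frac{759}{2^8}+\frac{2576}{2^{12}}+\frac{759}{2^{16}}+\frac1{2^{24}}\Big)<6.85\cdot10^{-4}<0.8592^{48}.
\]
Lemma~\ref{lem:code} completes the proof.
\end{proof}

\subsection{A bound at every rank}
To prove Theorem~\ref{thm:allranks}, we bound the growth of the generating polynomial of $\ket\psi$. Rapid growth will let us hash the qubits into a good approximation of many CCZ states.

Identify strings with subsets of $[n]$. For $S\subseteq[n]$ and $0<r\le1/100$, define
\[
P_S(z)=\sum_{x\supseteq S}\psi(x)z^{|x|-|S|}=\sum_mp_m(S)z^m,\qquad y_r=\tfrac12-\sqrt r,\qquad
\Psi(r)=\max_{|z|\le r}\sum_Sy_r^{|S|}|P_S(z)|^2 .
\]
The binomial theorem gives two expressions for the following polynomial:
\begin{equation}\label{eq:Q}
Q(z,z',y)=\sum_{x,x'}\psi(x)\overline{\psi(x')}\,z^{|x\setminus x'|}z'^{|x'\setminus x|}y^{|x\cap x'|}
=\sum_S(y-zz')^{|S|}P_S(z)\overline{P_S(\bar z')} .
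\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{eq:Qbound}
|Q(z,z',y)|\le\Psi(r)\qquad\text{whenever }|z|,|z'|\le r\text{ and }|y|\le y_r-r^2 .
\end{equation}

\begin{lemma}\label{lem:scale}
There is an absolute constant $r_0\in(0,1/100]$ such that $\chi(\psi)\le k$ implies $\Psi(r)\le k^{8/c}\,\Psi(r^2)$ for all $0<r\le r_0$.
\end{lemma}
\begin{proof}
Put
\[
W_{m,\nu}=\sum_{|S|=\nu}|p_m(S)|^2,\qquad B(r)=\max_{m,\nu}W_{m,\nu}\,r^{2m}y_r^\nu,\qquad K=k(n+1)^3 .
\]
Parseval's identity and Cauchy--Schwarz give $B(r)\le\Psi(r)\le(n+1)^3B(r)$.

\begin{claim}
If $r\le r_0$, the pair $(m,\nu)$ attains $B(r)$, and $\nu\sqrt r<2m$, then $m\ln(1/r)\le(4/c)\ln K$.
\end{claim}
\begin{proof}
Let $d$ be the largest multiple of $3$ with $M:=2^d\le r^{-1/2}$. Write
\[
\ket g=\ket{\mathrm{CCZ}}^{\otimes d/3}=M^{-1/2}\sum_{t\in\mathbb F_2^d}g(t)\ket t,\qquad g(t)=\pm1 .
\]
Set $y=y_r-2\sqrt r$, and choose a uniform $(n+1)$-th root of unity $\omega$. Independently, each qubit is discarded with probability $y$, is put in group $i$ with probability $r/m$ for each $i\in[m]$, and otherwise has $\bra0$ applied to it. Each qubit $j$ in a group independently receives a uniform label $t_j\in\mathbb F_2^d$ and an independent phase $\phi_j\in\{\pm1,\pm i\}$ of mean $\omega/2$. On each group, apply
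\[
\ket x\longmapsto\mathbf 1[\,|x|\text{ odd}\,]\ \prod_{j\in x}\big(\phi_j\,g(t_j)\big)\ \Big|\sum_{j\in x}t_j\Big\rangle .
\]
This is a stabilizer map. It consists of a parity projection, phase gates, CNOT gates into a fresh register, and $\bra0+\bra1$ on each input. The unnormalized output $\rho$, averaged over all choices, is therefore a $k$-mixture on $dm$ qubits.

We first bound its overlap with $\ket g^{\otimes m}$. Suppose $x$ lies in the union of the groups and meets each group $i$ in a set $x_i$ of odd size. Then put
\[
\Phi(x)=\prod_{i=1}^m g\Big(\sum_{j\in x_i}t_j\Big)\prod_{j\in x}\phi_j\,g(t_j),
\]
and otherwise put $\Phi(x)=0$. The event that every qubit of $S$ is discarded has probability $y^{|S|}$, and is independent of $\omega$ and of the choices outside $S$. Expanding the partial trace in the computational basis gives
\[
\bra{g^{\otimes m}}\rho\ket{g^{\otimes m}}=M^{-m}\sum_Sy^{|S|}\,\E\Big|\sum_{x\cap S=\emptyset}\psi(S\cup x)\Phi(x)\Big|^2 .
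\]
We have $\E[\Phi(x)\mid\omega]=\kappa_{|x|}\,\omega^{|x|}$ for some numbers $\kappa_j$ independent of $\omega$. When $|x|=m$, each group must receive exactly one element of $x$, so $\kappa_m=m!\,(r/(2m))^m\ge(r/(2e))^m$. By Jensen's inequality and Parseval's identity in $\omega$, the expectation above is at least $\kappa_m^2|p_m(S)|^2$. Moreover, $y_r\ge0.4$ gives $(y/y_r)^\nu\ge e^{-10\nu\sqrt r}\ge e^{-20m}$. Keeping only $|S|=\nu$, we obtain
\begin{equation}\label{eq:signal}
\bra{g^{\otimes m}}\rho\ket{g^{\otimes m}}\ge M^{-m}e^{-24m}B(r).
\end{equation}

We next bound $\tr\rho$, expanded as a sum over pairs $x,x'$. In each group, use
\[
\mathbf 1[\,|x_i|\text{ odd}\,]=\E_{\epsilon_i=\pm1}\epsilon_i^{1+|x_i|},\qquad
\mathbf 1[t=t']=\E_{s_i\in\mathbb F_2^d}(-1)^{s_i\cdot(t+t')},
\]
and a second sign $\epsilon_i'$ for $x_i'$. Given $\omega,s,\epsilon,\epsilon'$, the expectation factors over the qubits. Let $\hat g(s)=\E_tg(t)(-1)^{s\cdot t}$, and put $u_i=r\omega\,\hat g(s_i)/(2m)$ and $v_i=r/m$. A qubit in $x\setminus x'$ contributes $\sum_i\epsilon_iu_i$. One in $x'\setminus x$ contributes $\sum_i\epsilon'_i\bar u_i$, one in $x\cap x'$ contributes $y+\sum_i\epsilon_i\epsilon_i'v_i$, and any other contributes $1$. Thus $\tr\rho=\E_{\omega,s}R(u,\bar u,v)$, where $R$ is the polynomial
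\[
R(u,u',v)=\E_{\epsilon,\epsilon'}\Big[\prod_i\epsilon_i\epsilon_i'\cdot Q\Big(\sum_i\epsilon_iu_i,\ \sum_i\epsilon_i'u_i',\ y+\sum_i\epsilon_i\epsilon_i'v_i\Big)\Big].
\]
By Eq.~\eqref{eq:Qbound}, $|R|\le\Psi(r)$ on the polydisc $|u_i|,|u_i'|\le r/m$, $|v_i|\le\sqrt r/m$. Because of the average over signs, every monomial of $R$ is divisible, for each $i$, by $u_iu_i'$ or by $v_i$.

Let $\eta_i=\max(|\hat g(s_i)|,r^{1/4})\le1$. The polynomial in $\zeta_1,\ldots,\zeta_m$ obtained by evaluating $R$ at
\[
\big(\zeta_iu_i/\eta_i,\ \ \zeta_i\bar u_i/\eta_i,\ \ \zeta_i^2v_i/\eta_i^2\big)_{i\in[m]}
\]
is divisible by $\prod_i\zeta_i^2$, and is bounded by $\Psi(r)$ on the unit polydisc. By the maximum principle, the quotient obeys the same bound. Setting $\zeta=\eta$ gives $|R(u,\bar u,v)|\le\Psi(r)\prod_i\eta_i^2$. The $\eta_i$ are independent, and Parseval's identity gives $\E\eta_i^2\le1/M+\sqrt r\le2/M$. Hence
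\begin{equation}\label{eq:norm}
\tr\rho\le(2/M)^m\,\Psi(r)\le(2/M)^m(n+1)^3B(r).
\end{equation}

Substituting Eqs.~\eqref{eq:signal} and~\eqref{eq:norm} into Eq.~\eqref{eq:LR} yields $\big(M^c/(2e^{24})\big)^m\le K$. Since $M\ge r^{-1/2}/8$, we can fix $r_0$ so that $M^c/(2e^{24})\ge r^{-c/4}$ for all $r\le r_0$. This proves the claim.
\end{proof}

As a function of $\ln r$, the quantity $\ln B$ is a maximum of finitely many smooth functions. Its derivative is almost everywhere that of a maximizing pair, namely
\[
2m-\frac{\nu\sqrt r}{2y_r}\le2m-\nu\sqrt r .
\]
If this is positive, the claim bounds it by $(8/c)\ln K/\ln(1/r)$. Integrating from $r^2$ to $r$ gives $B(r)\le K^{8/c}B(r^2)$, and so
\[
\Psi(r)\le(n+1)^3\big(k(n+1)^3\big)^{8/c}\,\Psi(r^2).
\]
Replacing $\ket\psi$ by $\ket\psi^{\otimes t}$ replaces $(\Psi,k,n)$ by $(\Psi^t,k^t,tn)$. Taking $t$-th roots and letting $t\to\infty$ proves the lemma.
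\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allranks}]
Let $1-\delta_0=1/(1+r_0^2)$. Up to a Clifford gate and a phase, $\ket\varphi=\sqrt F(\ket0+\bar z\ket1)$ with $F=F(\varphi)$ and $|z|\le r_0$. Therefore
\[
|\langle\varphi^{\otimes n}|\psi\rangle|^2=F^n|P_\emptyset(z)|^2\le F^n\,\Psi(r_0).
\]
After $\lceil\log\log n\rceil$ applications of Lemma~\ref{lem:scale}, we reach a radius $r\le1/n$. By Eq.~\eqref{eq:Q}, the sum defining $\Psi(r)$ is the expectation in $\ket\psi$ of
\[
\begin{pmatrix}1&z\\ \bar z&y_r+|z|^2\end{pmatrix}^{\otimes n}.
\]
For $|z|\le r$, this operator has norm at most $(1+r)^n<3$. The theorem follows with $C=16/c$.
\end{proof}

\subsection{Lower bound on stabilizer extent}
\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $q(x)=x_1x_2+x_3x_4$ on $\mathbb F_2^4$, and let
\[
E=q^{-1}(1)=\{1100,\ 1110,\ 1101,\ 0011,\ 1011,\ 0111\}.
\]
The uniform superposition over $E$ is $\ket E=\frac2{\sqrt6}(\ket+^{\otimes4}-\ket q)$, where $\ket q=\frac14\sum_x(-1)^{q(x)}\ket x$ is a stabilizer state. Hence $\ket\psi=\ket E^{\otimes m}$ has $\chi(\psi)\le2^m$ and $\xi(\psi)\le(8/3)^{m/2}$.

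The six points of $E$ affinely span $\mathbb F_2^4$ and sum to zero. Their only affine dependency thus involves all six. It follows that an affine subspace $A$ of dimension $0,1,2,3,4$ contains at most $1,2,3,4,6$ of them, respectively. In each case $|A\cap E|\le\frac32\sqrt{|A|}$.

We extend this bound to products by counting fibers, as is done for subspace evasive sets~\cite{DL}. Let $A\subseteq\mathbb F_2^{4m}$ be an affine subspace, with projection $A_1$ onto the first block. The fibers over $A_1$ are affine subspaces of size $|A|/|A_1|$. By induction on $m$,
\[
|A\cap E^m|\le|A_1\cap E|\,(3/2)^{m-1}\sqrt{|A|/|A_1|}\le(3/2)^m\sqrt{|A|}.
\]
Every stabilizer state has amplitudes of modulus $|A|^{-1/2}$ on some affine subspace $A$, and vanishes elsewhere. Thus $F(\psi)\le(3/2)^{2m}/6^m=(3/8)^m$, and $\xi(\psi)\ge F(\psi)^{-1/2}\ge(8/3)^{m/2}$.
\end{proof}

\section{Discussion}
We have located the exact fidelity rate at which exponential rank becomes necessary for the states of Theorem~\ref{thm:sharp}. For the $T$ state, Theorem~\ref{thm:T} does not cover $\cos^2(\pi/8)<\alpha<0.8592$. We do not know whether better codes in Lemma~\ref{lem:code} can close this gap. The threshold does become sharp for $T$ once about $3\%$ of the qubits are allowed to be wrong.

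\begin{corollary}
Let $s=\sin^2(\pi/8)$ and $(3-2\sqrt2)/6\le x<s$. Put $\alpha_x=(s/x)^x\big((1-s)/(1-x)\big)^{1-x}$, and fix $\alpha>\alpha_x$. If measuring an $n$-qubit state $\ket\psi$ in the basis $\ket{T_e}$ gives $|e|\le xn$ with probability at least $\alpha^n$, then $\chi(\psi)=2^{\Omega(n)}$. The stabilizer state $\ket+^{\otimes n}$ achieves probability $\alpha_x^{\,n+o(n)}$.
\end{corollary}
\begin{proof}
Let $t=x(1-s)/((1-x)s)$, which lies in $[3-2\sqrt2,1)$, and set
\[
O=\proj{T_0}+t\proj{T_1}=\frac{1-t}{\sqrt2}\Big(\frac{I+X}2+\frac{I+Y}2\Big)+\Big(\frac{1+t}2-\frac{1-t}{\sqrt2}\Big)I .
\]
Both coefficients are nonnegative. Every tame $\sigma$ has $\tr(\sigma O)\le1-s+ts=t^x\alpha_x$, whereas $\bra\psi O^{\otimes n}\ket\psi\ge(t^x\alpha)^n$. Lemma~\ref{lem:chain} gives the rank bound. For $\ket+^{\otimes n}$, the weight $|e|$ is binomial with parameter $s$, and the last assertion is the usual tail estimate.
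\end{proof}

Our bounds on overlaps concern product targets. They do not bound the extent of a general low-rank state, so the question of polynomial-time tomography in~\cite{Dut} remains open. If $\xi\le O(\chi^\kappa)$ holds for some constant $\kappa$, then Theorem~\ref{thm:example} shows that $\kappa\ge\frac12\log(8/3)$. An intermediate goal is to remove the factor $\log\log n$ from Theorem~\ref{thm:allranks}, and to extend that theorem beyond the very small neighborhood our proof gives.

\end{document}
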